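# A CUTTING AND BRANCHING ALGORITHM FOR STOCHASTIC VARIATIONAL INEQUALITIES WITH A MINTY SOLUTION: THE OPTIMAL ORACLE EXPONENT IN ALL BUT FOUR DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic variational inequalities in a fixed dimension $d$ that have a Minty solution and whose random operator is square integrable and Lipschitz in mean square. We show that the optimal number of oracle calls for reaching residual $\varepsilon$ is $\varepsilon^{-2+o(1)}$ for $d\le6$, and $\varepsilon^{-4+8/(d-3)}$ up to logarithmic factors for $d\ge11$. For $7\le d\le10$, our upper and lower exponents differ, and both lie in $(2,3]$. A parameter-free version of the algorithm needs only a local Minty solution. Almost surely, its whole sequence converges to a solution, and its last iterate attains the same upper exponent. If each sample may be evaluated at one point only, the mean operator is Lipschitz, and the variance grows at most quadratically, then the optimal exponent is $4-4/(d-1)$ for $d\ge5$.

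**Keywords.** Almost sure convergence; Ellipsoid method; Minty condition; Oracle complexity; Stochastic variational inequality.

## 1. Introduction

Let $X\subseteq\mathbb R^d$ be nonempty, closed and convex, let $\xi$ be a random variable, and let $F(\cdot,\xi):\mathbb R^d\to\mathbb R^d$ be a jointly measurable random operator with mean $G(x)=\mathbb E[F(x,\xi)]$. The stochastic variational inequality (SVI) asks for
$$x^*\in X\quad\text{with}\quad\langle G(x^*),x-x^*\rangle\ge0\quad\forall x\in X.\tag{1.1}$$
Its solution set $S(X,G)$ is the zero set of the natural residual $\mathfrak R(x)=\|x-\Pi_X(x-G(x))\|$. A *Minty solution* is a point $z\in X$ with $\langle G(x),x-z\rangle\ge0$ for all $x\in X$. The existence of such a point is a standard substitute for monotonicity. Oracle complexity will mean the number of evaluations of $F$ needed to find $\hat x$ with $\mathbb E[\mathfrak R(\hat x)^2]\le\varepsilon^2$.

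Liu and Qin [1] analyzed an inertial projection and contraction method for SVIs with a Minty solution and a square integrable random Lipschitz constant. Their Theorem 3.1 states that, almost surely, every cluster point of the iterates solves (1.1). In the present normalization, their Theorem 4.2 gives the complexity $O(\varepsilon^{-4-2a})$ with $a>1$.

The best bounds that we know in the literature have exponent $4$. Iusem et al. [2, 3] obtained it, up to logarithms, with mini-batch extragradient methods. Alacaoglu and Kim [4] reached it under a weak Minty condition and unbounded variance, and their variance-reduced method for mean-square Lipschitz operators has the same exponent. Xiao, Shanbhag and Xie [5] gave a parameter-free $O(\varepsilon^{-4})$ method for pseudomonotone problems. For the monotone case, see [6].

More is known when $G$ can be evaluated exactly. Under the Minty condition, Ye and He [7] obtained convergence of the whole sequence, and Anagnostides et al. [8] gave an ellipsoid method whose cost is polynomial in $d$ and $\log(1/\varepsilon)$; see also [9]. The cuts in [8] have a margin of order $\varepsilon^2$, so preserving that margin by averaging samples again costs $\varepsilon^{-4}$.

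This raises the question of the true complexity of (1.1) in $\mathbb R^d$. Our answer involves the following exponents.

| $d$ | $\le6$ | $7$ | $8$ | $9$ | $10$ | $\ge11$ |
|---|---|---|---|---|---|---|
| upper exponent $\alpha_d$ | $2$ | $12/5$ | $8/3$ | $20/7$ | $3$ | $4-\frac8{d-3}$ |
| lower exponent $\beta_d$ | $2$ | $9/4$ | $12/5$ | $8/3$ | $20/7$ | $4-\frac8{d-3}$ |

Our contributions are as follows. In (i)–(iii), $F$ is square integrable and Lipschitz in mean square, which is implied by the hypotheses of [1].

(i) If a *local* Minty solution exists, a parameter-free algorithm generates a sequence that converges almost surely to a solution. Almost surely, its residual stays below $\varepsilon$ after $\varepsilon^{-\alpha_d-o(1)}$ calls (Theorem 3.1). This weakens the hypotheses and strengthens the conclusion of [1, Theorem 3.1], for a different algorithm.

(ii) If a Minty solution exists and bounds on its norm and on the problem constants are known, then $\varepsilon^{-\alpha_d-o(1)}$ calls suffice in mean square (Theorem 4.1).

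(iii) Every randomized algorithm needs $\varepsilon^{-\beta_d+o(1)}$ calls in the worst case, even under the hypotheses of [1] (Theorem 5.1). Thus (ii) has the optimal exponent unless $7\le d\le10$, and exponent $2$ is attainable exactly when $d\le6$.

(iv) If each sample is evaluated once, $G$ is Lipschitz, the variance grows at most quadratically, and a Minty solution exists, then the optimal exponent is $4-4/(d-1)$ for $d\ge5$ (Theorems 4.2 and 5.2).

Noise tilts a cutting plane, and this stalls the ellipsoid method once the ellipsoid is thin. We therefore solve a small fixed point problem across the thin directions, which yields a reliable cut in the long directions. When only two or three long directions remain, we stop cutting, cover the remainder by small balls, and recurse. Nearby balls share most of their sampling cost.

Several ingredients are known. We use the projection and contraction direction [10, 1], ellipsoidal localization of a Minty solution [8], multilevel estimation of parametric expectations [11], Kuhn's cubical lemma [12], and fixed point search by bisection [13]. Thin and long directions are also treated separately in contextual search [14]. Our lower bounds use a theorem of Chen and Teng [15].

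Section 2 collects the tools. Section 3 presents the algorithm and proves its convergence. Section 4 gives the mean-square bounds, Section 5 constructs the worst-case examples, and Section 6 concludes.

## 2. Preliminaries

The letter $C$ denotes positive constants that depend only on $d$ and may change from line to line. We write $B(c,r)$ for a closed Euclidean ball, and $\mathcal N(V,\tau)$ for the least number of balls of radius $\tau$ that cover $V$. For positive definite $Q$, put $E(c,Q)=\{x:(x-c)^TQ^{-1}(x-c)\le1\}$. We use the standard inequality [16]
$$\gamma\,\mathfrak R(x)\le\|x-\Pi_X(x-\gamma G(x))\|,\qquad0<\gamma\le1.\tag{2.1}$$

**Definition 2.1.** A point $z\in X$ is a *local Minty solution of radius* $\varrho\in(0,\infty]$ if $\langle G(x),x-z\rangle\ge0$ for all $x\in X$ with $\|x-z\|\le\varrho$.

If $G$ is continuous, such a point lies in $S(X,G)$. Indeed, for $x'\in X$, take $x=z+t(x'-z)$, divide by $t$, and let $t\downarrow0$.

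**Definition 2.2.** Let $\xi_1,\xi_2,\dots$ be independent copies of $\xi$. In an *oracle call*, an algorithm chooses a point $x$ and an index $j$, and receives $F(x,\xi_j)$. Algorithms may be adaptive and randomized. They know $X$, and they learn about $F$ and $\xi$ only through calls. A *one-point* algorithm never uses an index twice.

The method of [1] evaluates each sample at several points, and so does our main algorithm.

**Assumption 2.1.** There is $L>0$ such that $\mathbb E\|F(0,\xi)-G(0)\|^2\le L^2$ and $\mathbb E\|F(x,\xi)-F(y,\xi)\|^2\le L^2\|x-y\|^2$ for all $x,y\in\mathbb R^d$.

This implies the next assumption, which we use for one-point algorithms.

**Assumption 2.2.** There is $L>0$ such that $G$ is $L$-Lipschitz and $\mathbb E\|F(x,\xi)-G(x)\|^2\le L^2(1+\|x\|)^2$ for all $x\in\mathbb R^d$.

**Lemma 2.1** (median of means; see [17]). *Let $Y$ be a random vector in $\mathbb R^d$ with $\mathbb E\|Y-\mathbb EY\|^2\le s^2$, and let $\delta>0$ and $\pi\in(0,1)$. A coordinatewise median of means of at most $C(1+s^2/\delta^2)\log(2/\pi)$ independent copies of $Y$ is within $\delta$ of $\mathbb EY$ with probability at least $1-\pi$.*

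**Lemma 2.2** (shallow cut [18]). *Let $d\ge3$, $u\ne0$ and $p=Qu/\sqrt{u^TQu}$. Define*
$$c^+=c-\frac{p}{2(d+1)},\qquad Q^+=\frac{4d^2-1}{4d^2-4}\Big(Q-\frac{2d}{(d+1)(2d-1)}pp^T\Big).\tag{2.2}$$
*Then $E(c^+,Q^+)$ contains every $x\in E(c,Q)$ with $\langle u,x-c\rangle\le\sqrt{u^TQu}/(2d)$. The ratio $\det Q^+/\det Q$ depends only on $d$ and is less than $1$.*

The next lemma combines the ideas of [12] and [13]. We prove it because the location of the queries matters later.

**Lemma 2.3.** *Let $1\le k\le d$ and $\nu\in\mathbb N$. Label the points $t\in\{-\nu,\dots,\nu\}^k$ by $1,\dots,k+1$ so that, for each $j\le k$, the label differs from $j$ if $t_j=-\nu$ and is at most $j$ if $t_j=\nu$. Then a unit cube whose vertices carry all $k+1$ labels can be found by reading labels on at most $C\log(2\nu)$ hyperplanes of the form $t_j=\mathrm{const}$.*

*Proof.* Use the standard triangulation of the unit cubes, and call a $k$-simplex complete if it carries all labels. A complete simplex has exactly one facet labelled $\{1,\dots,k\}$, and any other simplex has zero or two. Hence the number of complete simplices in an integer box has the parity of the number of such facets on its boundary.

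For the whole box, these facets lie in the face $t_k=\nu$. Indeed, the face $t_j=-\nu$ misses label $j$, and the face $t_j=\nu$ with $j<k$ misses label $k$. The face $t_k=\nu$ satisfies the hypothesis in dimension $k-1$. By induction from a single point, the count is odd.

Now split a longest side of the box as evenly as possible, read the boundaries of the two parts, and keep the part with an odd count. After at most $C\log(2\nu)$ splits, a unit cube remains. □

Let $\Gamma=\{0,\dots,b-1\}^k$. A map $\varphi:\Gamma\to\{0,\pm e_1,\dots,\pm e_k\}$ is a *Brouwer function* if $p+\varphi(p)\in\Gamma$ for all $p$, and $\varphi$ never takes opposite nonzero values at points $p,p'$ with $\|p-p'\|_\infty\le1$.

**Lemma 2.4** ([15, Theorem 2.2]). *For each $k\ge2$ there is $c_k>0$ such that, for all large $b$, every randomized algorithm that finds a zero of any Brouwer function on $\Gamma$ needs at least $c_kb^{k-1}$ queries in expectation on some input.*

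Consequently, a randomized algorithm with fewer than $c_kb^{k-1}/16$ queries has an input on which it queries a zero with probability at most $1/16$. Otherwise, independent repetition would contradict the lemma.

## 3. The Algorithm and Its Convergence Analysis

The algorithm calls a procedure $\mathrm{Search}(c_0,R_0,K,\eta)$, which looks for an approximate solution near the ball $B(c_0,R_0)$. Its inputs satisfy
$$K\ge1,\qquad0<\eta\le\tfrac12,\qquad\eta\le R_0\le K,\qquad\|c_0\|\le K.$$

**Parameters.** Set
$$(m,\kappa)=\begin{cases}(2,\,1),&d\le6,\\(2,\,4/(d-2)),&7\le d\le10,\\(3,\,4/(d-3)),&d\ge11,\end{cases}\qquad q=\max\{0,d-m-2\}.$$
Then
$$\alpha_d=4-2\kappa\ge\max\{m,\kappa q\}.\tag{3.1}$$
Let $\ell=\log(16K/\eta)$. Put $\Lambda=e^{\sqrt\ell}$ if $\kappa=1$, and $\Lambda=2$ otherwise. Define
$$s_0=R_0/\eta,\qquad s_{i+1}=\max\{1,\min\{s_i^\kappa,s_i/\Lambda\}\},\qquad R_i=\eta s_i,\qquad\delta_i=\eta R_{i+1}/R_i,$$
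and let $I$ be the first index with $s_I=1$. These definitions give
$$s_i^\kappa/\Lambda\le s_{i+1}\le s_i^\kappa,\qquad\sum_{j\le i<I}R_i\le2R_j,\qquad I\le\begin{cases}1+\sqrt\ell,&\kappa=1,\\C\log\ell,&\kappa<1.\end{cases}\tag{3.2}$$
Finally, put $A=1+4\sqrt d$, $A_1=6dA+4$ and $T=(2d+1)A_1$.

**Estimates.** With $\gamma=1/(2K)$, the projection and contraction direction is
$$H(w)=w-y(w)-\gamma\big(G(w)-G(y(w))\big),\qquad y(w)=\Pi_X(w-\gamma G(w)).\tag{3.3}$$
We estimate it separately for each accuracy $\delta\in\{\eta,\delta_0,\dots,\delta_{I-1}\}$.

Subdivide the root cube $[-20\sqrt dK,20\sqrt dK)^d$ dyadically. Let $h_j$ be the side length at level $j$, and let $J$ be the first level with $K\sqrt d\,h_J\le\delta/2$. Attach to the root an estimate of $G(0)$. To each cube of level $1,\dots,J$, with center $p$ and parent center $p'$, attach an estimate of $G(p)-G(p')$ formed from copies of $F(p,\xi)-F(p',\xi)$. Each estimate uses its own samples and is given by Lemma 2.1, with variance bound $dK^2h_j^2$ at level $j$, accuracy $\delta/(4J+4)$, and failure probability $2^{-d(J+1)}\eta^2/(I+1)$.

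Let $\hat G_\delta(x)$ be the sum of the estimates attached to the cubes containing $x$. An estimate is computed only when first needed, and is then stored. Substituting $\hat G_\delta$ for $G$ in (3.3) defines $\hat y_\delta$ and $\hat H_\delta$.

---

**Procedure** $\mathrm{Search}(c_0,R_0,K,\eta)$

**Step 1.** Set $Z_0=\{c_0\}$ and $Z_1=\dots=Z_I=\emptyset$. For $i=0,\dots,I-1$, process each $o\in Z_i$ by Steps 2–4, with $R=R_i$ and $a=R_{i+1}$, starting from $(c,Q)=(o,R^2\mathrm{Id})$. Then go to Step 5.

**Step 2.** Let $P$ be the orthogonal projector onto the span of the eigenvectors of $Q$ with eigenvalue at most $a^2$. Let $e_1,\dots,e_k$ be an orthonormal basis of this span. If $d-k\le m$, add to $Z_{i+1}$ all points
$$x\in(a/\sqrt d)\mathbb Z^d\cap B(o,2R)\quad\text{with}\quad\|P(x-c)\|\le2a,$$
and finish processing $o$.

**Step 3.** If $\|c-o\|>2R$, set $g=c-o$ and go to Step 4. Otherwise, let $\nu=\lceil2a/\eta\rceil+1$ and $w(t)=c+\eta\sum_jt_je_j$ for $t\in\{-\nu,\dots,\nu\}^k$. Label $t$ by the least $j$ such that
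$$t_j=\nu,\qquad\text{or}\qquad t_j>-\nu\ \text{ and }\ \langle\hat H_\eta(w(t)),e_j\rangle>0,$$
and by $k+1$ if there is no such $j$. Find a cube by Lemma 2.3, and let $w=w(t)$ for a vertex $t$ of it with label $k+1$. If $k=0$, simply take $w=c$. Set $g=\hat H_{\delta_i}(w)$. If $\|g\|\le T\eta$, return $w$.

**Step 4.** Set $u=g-Pg$. If $u=0$, finish processing $o$. Otherwise, update $(c,Q)$ by (2.2) and go to Step 2.

**Step 5.** Return a point $w\in Z_I$ with $\|\hat H_\eta(w)\|\le T\eta$. If there is none, report failure.

---

A run is cut off, and reports failure, if it needs $\hat G_\delta$ outside the root cube or would make more than
$$K^{C_0}\,\omega\,\eta^{-\alpha_d}\tag{3.4}$$
oracle calls. Here $\omega=e^{C_0\sqrt\ell}$ for $d\le6$ and $\omega=\ell^{C_0}$ for $d\ge7$. The constant $C_0$ depends only on $d$ and is fixed in the proof of Proposition 3.2.

---

**Algorithm 1**

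**Step 1.** Set $x_0=0$ and $n=1$, and start with an empty ordered list of closed cubes.

**Step 2.** Let $r_n=2^{-\lfloor\log_2n\rfloor}$. If the list is empty, *restart* by filling it with all dyadic cubes of side $r_n$ in $[-n,n]^d$. Otherwise, if $r_n<r_{n-1}$, replace each cube by its $2^d$ children, in its place in the list.

**Step 3.** Let $c_0$ be the center of the first cube. Run $\mathrm{Search}(c_0,\sqrt d\,r_n,\sqrt d\,n,2^{-n})$ with fresh samples. If it returns a point, call that point $x_n$. If it fails, delete the cube and repeat this step. If the list runs out, set $x_n=x_{n-1}$.

**Step 4.** Increase $n$ by one and go to Step 2.

---

**Remark 3.1.** Algorithm 1 uses no Lipschitz constant, noise level or bound on a solution. As in [1], the iterates need not lie in $X$.

**Assumption 3.1.** Problem (1.1) has a local Minty solution.

For the rest of this section, Assumption 2.1 holds. Call $K$ *admissible* if $K\ge\max\{1,L\}$ and $S(X,G)\cap B(0,K)\neq\emptyset$. Put $W=B(0,11\sqrt dK)$. We write $a\lesssim b$ for $a\le C^{I+1}K^C\ell^Cb$.

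**Lemma 3.1.** *Let $K\ge\max\{1,L\}$.*

*(i) The map $y$ is $\frac32$-Lipschitz, $H$ is $4$-Lipschitz, and $\mathfrak R(w)\le4K\|H(w)\|$. If $z\in S(X,G)$, then $y(z)=z$ and $H(z)=0$.*

*(ii) If $z$ is a local Minty solution of radius $\varrho$ and $\|w-z\|\le2\varrho/3$, then $\langle H(w),w-z\rangle\ge0$.*

*Proof.* The map $\Phi=\mathrm{Id}-\gamma G$ is $\frac32$-Lipschitz, and we have $y=\Pi_X\circ\Phi$ and $H=\Phi-\Phi\circ y$. This gives the Lipschitz constants and the assertion on $z$. Since $\gamma G$ is $\frac12$-Lipschitz,
$$\langle H(w),w-y(w)\rangle\ge\tfrac12\|w-y(w)\|^2.\tag{3.5}$$
Thus $\|w-y(w)\|\le2\|H(w)\|$, and (2.1) completes (i).

In (ii), the point $y=y(w)$ lies in $X\cap B(z,\varrho)$, so $\gamma\langle G(y),y-z\rangle\ge0$. Adding the projection inequality $\langle w-\gamma G(w)-y,y-z\rangle\ge0$ gives $\langle H(w),y-z\rangle\ge0$. Now add (3.5). □

**Lemma 3.2.** *Let $K$ be admissible. There is an event $\mathcal E$ of probability at least $1-\eta^2$ on which the following hold for every accuracy $\delta$ in use.*

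*(i) For all $w\in W$, the value $\hat H_\delta(w)$ is defined and $\|\hat H_\delta(w)-H(w)\|\le\delta$.*

*(ii) Evaluating $\hat H_\delta$ on any finite set $V\subset W$ takes $\lesssim\delta^{-2}\sup_{\delta\le\tau\le K}\tau^2\mathcal N(V,\tau)$ oracle calls.*

*Proof.* Regard the samples for all cubes as drawn in advance, and let $\mathcal E$ be the event that every attached estimate has its prescribed accuracy. There are at most $I+1$ accuracies and at most $2^{d(J+1)}$ cubes for each, so $\mathbb P(\mathcal E)\ge1-\eta^2$.

On $\mathcal E$, telescoping shows that $\hat G_\delta(x)$ is within $\delta/4$ of the value of $G$ at the center of the level-$J$ cube containing $x$. Hence $\|\hat G_\delta-G\|\le\delta/2$ on the root cube. For $w\in W$, Lemma 3.1(i) and admissibility give $\|y(w)\|\le19\sqrt dK$. Also $\|\hat y_\delta(w)-y(w)\|\le\delta/4$, so $\hat y_\delta(w)$ lies in the root cube. Therefore
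$$\|\hat H_\delta(w)-H(w)\|\le\tfrac32\cdot\tfrac\delta4+2\gamma\cdot\tfrac\delta2\le\delta.$$

Since $\delta\ge\eta^2/K$, we have $J\le C\ell$. Since $h_j\ge\delta/(4K\sqrt d)$, one estimate at level $j$ costs at most $CK^2\ell^3h_j^2/\delta^2$ calls. Let $\tau$ be the point of $[\delta,K]$ nearest to $h_j$, so that $1/C\le\tau/h_j\le CK$. The set $V\cup\hat y_\delta(V)$ is covered by $2\mathcal N(V,\tau)$ balls of radius $2\tau$. It therefore meets at most $CK^d\mathcal N(V,\tau)$ cubes of level $j$. Summing over $j$ proves (ii). □

We call the processing of $Z_i$ *generation* $i$. Step 5 is generation $I$.

**Lemma 3.3.** *The following hold for any values of the estimates.*

*(i) Each center is processed in at most $C\ell$ passes through Steps 2–4.*

*(ii) We have $|Z_i|\lesssim R_i^{-m}$, and $\mathcal N(Z_i,\tau)\lesssim\tau^{-m}$ for $R_i\le\tau\le K$.*

*(iii) Each point at which generation $i$ estimates $H$ lies within $6\sqrt dR_i$ of $Z_i$, and belongs to $B(c_0,10\sqrt dR_0)\subseteq W$.*

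*Proof.* (i) The vectors $u$ and $Qu$ lie in $\ker P$. Hence both $\ker P$ and the range of $P$ are invariant under $Q^+$. On the range of $P$ we have $Q^+\succeq Q$. On $\ker P$ we have $Q^+\succeq Q/2\succeq(a^2/2)\mathrm{Id}$, because $pp^T\preceq Q$. So $Q\succeq(a^2/2)\mathrm{Id}$ throughout. The determinant starts at $R^{2d}$ and falls by a fixed factor at each update. Thus there are at most $C\log(2R/a)\le C\ell$ passes.

(ii) The points added for $o\in Z_j$ lie in $B(o,2R_j)$ and within $2R_{j+1}$ of an affine subspace of dimension at most $m$. There are at most $C(R_j/R_{j+1})^m$ of them, and $C(R_j/\tau)^m$ balls of radius $\tau\in[R_{j+1},R_j]$ cover them. In particular, $|Z_i|\le C^i(R_0/R_i)^m$.

By (3.2), every point of $Z_i$ is within $4R_j$ of $Z_j$ for $j\le i$. If $R_{j+1}\le\tau\le R_j$ and $j<i$, it follows that
$$\mathcal N(Z_i,\tau)\le C\mathcal N(Z_{j+1},\tau)\le C|Z_j|(R_j/\tau)^m\lesssim\tau^{-m}.$$
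If $R_0\le\tau\le K$, then $\mathcal N(Z_i,\tau)\le C\lesssim\tau^{-m}$.

(iii) In Step 3, $\|c-o\|\le2R$ and $\nu\eta\le4a\le4R$. Also $Z_i\subset B(c_0,4R_0)$. □

The next proposition shows that accuracy $\eta a/R$ is enough for a valid cut.

**Proposition 3.1.** *Let $K\ge\max\{1,L\}$, and let $B(c_0,R_0)$ contain a local Minty solution $z$ of radius at least $17\sqrt dR_0$. Suppose that the run is not cut off and that every requested value $\hat H_\delta(w)$ is within $\delta$ of $H(w)$. Then Search returns a point.*

*Proof.* Suppose that Step 3 never returns a point. We show by induction that $z$ is within $R_i$ of $Z_i$. This holds for $i=0$.

Let $i<I$ and $o\in Z_i$ with $\|z-o\|\le R$. We claim that $z\in E(c,Q)$ throughout the processing of $o$, and that $u\ne0$ in Step 4. Assume $z\in E(c,Q)$ at the start of a pass. Then $\|P(z-c)\|\le a$. Since $\sqrt{u^TQu}\ge a\|u\|$, Lemma 2.2 reduces the claim to
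$$u\ne0\quad\text{and}\quad\langle u,z-c\rangle\le\frac{a\|u\|}{2d}.\tag{3.6}$$

*Case 1: $\|c-o\|>2R$.* Here $g=c-o$, and
$$\langle u,z-c\rangle=\langle g,z-c\rangle-\langle g,P(z-c)\rangle\le\|g\|(R-\|g\|+a)<0.$$
So (3.6) holds.

*Case 2: $\|c-o\|\le2R$.* Let $w=w(t)$ be the point selected in Step 3, and write $H_j=\langle H(w),e_j\rangle$. Since $t$ has label $k+1$, either $t_j=-\nu$ or $H_j\le\eta$.

The same unit cube has a vertex $t'$ with label $j$. If $t_j\le\nu-2$, then $t'_j<\nu$, so $\langle\hat H_\eta(w(t')),e_j\rangle>0$. Lipschitz continuity then gives $H_j\ge-A\eta$. As $(\nu-1)\eta\ge2a$, we obtain
$$H_j>A\eta\ \Rightarrow\ \langle w-z,e_j\rangle\le-a,\qquad H_j<-A\eta\ \Rightarrow\ \langle w-z,e_j\rangle\ge a.$$
We always have $|\langle w-z,e_j\rangle|\le5a$. Hence $H_j\langle w-z,e_j\rangle\le-a|H_j|+6Aa\eta$ for every $j\le k$, and
$$\langle PH(w),w-z\rangle\le-a\|PH(w)\|+6dAa\eta.$$
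By Lemma 3.3(iii), $\|w-z\|\le11\sqrt dR_0$, so Lemma 3.1(ii) gives $\langle H(w),w-z\rangle\ge0$. Since $w-c$ is in the range of $P$, it follows that
$$\langle H(w)-PH(w),z-c\rangle\le-a\|PH(w)\|+6dAa\eta.$$
Now use $\|g-H(w)\|\le\eta a/R\le\eta$ and $\|z-c\|\le3R$ to get
$$\langle u,z-c\rangle\le a\,(A_1\eta-\|Pg\|).$$
If $\|Pg\|>A_1\eta$, the right side is negative and (3.6) holds. Otherwise, $\|u\|>(T-A_1)\eta=2dA_1\eta$, and (3.6) holds again.

The processing of $o$ therefore ends in Step 2, with $\|P(z-c)\|\le a$. A grid point nearest to $z$ is within $a/2$ of $z$, so it is added to $Z_{i+1}$. This completes the induction.

Finally, some $w\in Z_I$ satisfies $\|w-z\|\le\eta$. Then $\|\hat H_\eta(w)\|\le5\eta\le T\eta$, and Step 5 returns a point. □

**Proposition 3.2.** *Let $C_0$ be large enough, depending only on $d$, and let $K$ be admissible. On $\mathcal E$, the run is not cut off, and any returned point satisfies $\mathfrak R(w)\le4(T+1)K\eta$.*

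*Proof.* The residual bound follows from Lemmas 3.1(i) and 3.2(i). By Lemmas 3.2(i) and 3.3(iii), the run stays in the root cube. It remains to count the calls of a run without the budget (3.4).

Let $V$ be any set of points at which generation $i$ estimates $H$. Lemma 3.3 and $m\ge2$ give
$$\tau^2\mathcal N(V,\tau)\lesssim\tau^{2-m}\le R_i^{2-m}\qquad(R_i\le\tau\le K).\tag{3.7}$$
By Lemma 3.2(ii), generation $I$ therefore costs $\lesssim\eta^{-m}\le\eta^{-\alpha_d}$. Now let $i<I$.

The vectors $g$ are computed at $\lesssim R_i^{-m}$ points. For this set, $\tau^2\mathcal N(V,\tau)\lesssim R_i^{2-m}$ holds for $\tau\le R_i$ as well. Their cost is
$$\lesssim R_i^{2-m}\delta_i^{-2}=R_i^{-m}s_i^4/s_{i+1}^2.\tag{3.8}$$

In Step 3 we have $k\le d-m-1$. By Lemma 2.3, the points whose labels are read lie in $\lesssim R_i^{-m}$ cubes of dimension at most $q$ and side at most $8R_{i+1}$. For this set and $\eta\le\tau\le R_i$,
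$$\frac{\tau^2}{\eta^2}\mathcal N(V,\tau)\lesssim R_i^{-m}\frac{\tau^2}{\eta^2}\Big(1+\Big(\frac{R_{i+1}}\tau\Big)^q\Big)\lesssim R_i^{-m}(s_i^2+s_{i+1}^q),\tag{3.9}$$
because each power of $\tau$ is largest at an endpoint of the interval. By (3.7) and Lemma 3.2(ii), the right side of (3.9) bounds the cost of the labels.

By (3.1), (3.2) and $s_i\le K/\eta$, the sum of (3.8) and (3.9) is
$$\lesssim\Lambda^2R_i^{-m}s_i^{\alpha_d}=\Lambda^2\eta^{-m}s_i^{\alpha_d-m}\lesssim\Lambda^2\eta^{-\alpha_d}.$$
The total cost is thus at most $C^{I+1}K^C\ell^C\Lambda^2\eta^{-\alpha_d}$. By the bound on $I$ in (3.2), this is below (3.4) when $C_0$ is large. □

**Theorem 3.1.** *Let Assumptions 2.1 and 3.1 hold. Almost surely, the sequence $\{x_n\}$ of Algorithm 1 converges to a point of $S(X,G)$, and*
$$\mathfrak R(x_n)\le Cn2^{-n}\quad\text{for all sufficiently large }n.$$
*The first $n$ iterations make at most $2^{\alpha_dn+C\sqrt n}$ oracle calls, and at most $(2n)^C2^{\alpha_dn}$ if $d\ge7$.*

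*Proof.* Since $r_n\ge1/n$, iteration $n$ makes at most $(2n^2)^d$ runs. The bounds on the calls follow from (3.4).

Let $z$ be a local Minty solution of radius $\varrho$. For large $n$, the value $K=\sqrt d\,n$ is admissible, $z\in[-n,n]^d$, and $17dr_n\le\varrho$. The event $\mathcal E$ then fails for some run of iteration $n$ with probability at most $(2n^2)^d4^{-n}$. By the Borel–Cantelli lemma, there is almost surely an $n_0$ beyond which these three conditions hold and $\mathcal E$ occurs in every run. Fix such an outcome.

By Propositions 3.1 and 3.2, a cube containing $z$ is never deleted after $n_0$. A restart after $n_0$ puts such a cube in the list, and subdivision preserves its presence. Hence there are only finitely many restarts. For all large $n$, the point $x_n$ is therefore returned by a run on some cube $\Delta_n$. Proposition 3.2 and Lemma 3.3(iii) give
$$\mathfrak R(x_n)\le Cn2^{-n},\qquad\operatorname{dist}(x_n,\Delta_n)\le10dr_n.$$

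Fix a large $n_1$ after the last restart. Each $\Delta_n$ with $n\ge n_1$ descends from a member of the finite list at iteration $n_1$. The position of this ancestor is nondecreasing in $n$, so it is eventually constant. Thus
$$\limsup_{n,n'\to\infty}\|x_n-x_{n'}\|\le\sqrt d\,r_{n_1}.$$
Letting $n_1\to\infty$ shows that $\{x_n\}$ is a Cauchy sequence. Its limit is a zero of the continuous function $\mathfrak R$. □

## 4. Complexity Analysis and Rates

For $K\ge1$, let $\mathcal A(K)$ be the class of problems (1.1) that satisfy Assumption 2.1 with $L=K$ and have a Minty solution in $B(0,K)$. Define $\mathcal B(K)$ in the same way, with Assumption 2.2.

**Theorem 4.1.** *For $K\ge1$ and $0<\varepsilon\le\frac12$, there is an algorithm whose output satisfies $\mathbb E[\mathfrak R(\hat x)^2]\le\varepsilon^2$ on every problem in $\mathcal A(K)$, and whose number of oracle calls is at most*
$$K^Ce^{C\sqrt{\log(16K/\varepsilon)}}\,\varepsilon^{-2}\quad(d\le6),\qquad\qquad K^C\log^C(16K/\varepsilon)\,\varepsilon^{-\alpha_d}\quad(d\ge7).$$

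*Proof.* Run $\mathrm{Search}(0,K,K,\eta)$, and output $0$ in case of failure. On $\mathcal E$, Propositions 3.1 and 3.2 give $\mathfrak R(\hat x)\le CK\eta$. In all cases $\hat x\in W$. Since $\mathfrak R$ is $(2+K)$-Lipschitz and has a zero in $B(0,K)$, we always have $\mathfrak R(\hat x)\le CK^2$. Therefore $\mathbb E[\mathfrak R(\hat x)^2]\le CK^4\eta^2$. Take $\eta=\varepsilon/(CK^2)$ and apply (3.4). □

When samples cannot be shared, branching costs more, and we branch along one direction only.

**Theorem 4.2.** *Let $d\ge5$, $K\ge1$ and $0<\varepsilon\le\frac12$. There is a one-point algorithm whose output satisfies $\mathbb E[\mathfrak R(\hat x)^2]\le\varepsilon^2$ on every problem in $\mathcal B(K)$, with at most*
$$K^C\log^C(16K/\varepsilon)\,\varepsilon^{-4+4/(d-1)}$$
*oracle calls.*

*Proof.* In Search, take $m=1$, $\kappa=2/(d-1)$ and $\Lambda=2$. Then $\kappa(d-3)=2-2\kappa\ge1$. The proofs of Lemmas 3.1 and 3.3 and of Proposition 3.1 apply unchanged.

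Compute each requested value $\hat H_\delta(w)$ from (3.3), estimating the two values of $G$ in turn to accuracy $\delta/2$ by Lemma 2.1 with fresh samples. Store the result. The variance on the root cube is at most $CK^4$, and Lemma 3.3 bounds the number of requests by $(16K/\eta)^C$. A cost $\lesssim\delta^{-2}$ per request therefore makes all estimates accurate with probability at least $1-\eta^2$. On this event, the calculation in Lemma 3.2(i) shows that the run stays in the root cube and that every requested value has error at most $\delta$.

Generation $i<I$ computes $\lesssim R_i^{-1}$ vectors $g$ and reads $\lesssim R_i^{-1}s_{i+1}^{d-3}$ labels. Its cost is
$$\lesssim R_i^{-1}\eta^{-2}\Big(\frac{s_i^2}{s_{i+1}^2}+s_{i+1}^{d-3}\Big)\lesssim\eta^{-3}s_i^{1-2\kappa}\lesssim\eta^{-4+2\kappa}.$$
Generation $I$ costs $\lesssim\eta^{-3}\le\eta^{-4+2\kappa}$. These counts hold on every run, so the budget (3.4) can be dropped. Since $I\le C\log\ell$, the proof ends as in Theorem 4.1. □

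## 5. Worst-Case Examples

Our examples hide a Minty solution in an $m$-dimensional ball. Its position is revealed by a weak signal covered by noise, and by a strong signal that appears only near the zeros of a hard Brouwer function.

**Example 5.1.** Let $m\in\{2,3,4\}$, $k=d-m\ge3$ and $X=\mathbb R^d$. Write $x=(u,t)\in\mathbb R^m\times\mathbb R^k$. Take an integer $b\ge2$, a number $D\ge4\sqrt d\,b$, a Brouwer function $\varphi$ on $\Gamma=\{0,\dots,b-1\}^k$, and a point $z=(v,0)$ with $\|v\|\le D$.

Extend $\varphi$ to $\mathbb Z^k$ as follows. For $p\notin\Gamma$, let $j$ be the first coordinate out of range. Put $\varphi(p)=e_j$ if $p_j<0$, and $\varphi(p)=-e_j$ if $p_j\ge b$. On all of $\mathbb Z^k$,
$$\varphi(p)=e_j\Rightarrow p_j\le b-2,\qquad\varphi(p)=-e_j\Rightarrow p_j\ge1.\tag{5.1}$$
Hence neighboring points still never carry opposite nonzero values.

Let $f$ be the multilinear interpolant of $-\varphi$, and put $\psi=1-\|f\|_1$. No cancellation occurs in the interpolation, so $\psi(t)$ is the total interpolation weight of the zeros of $\varphi$. From (5.1) and $\|f\|\le1$,
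$$\langle f(t),t\rangle\ge-\min\{\|t\|,b\}.\tag{5.2}$$

Let $\mathcal H=\{1,2,4,\dots\}\cap[1,3D]$ and $J=|\mathcal H|$. For $h\in\mathcal H$ and $p\in h\mathbb Z^d$, set
$$\phi_{h,p}(x)=\prod_{j=1}^d\Big(1-\frac{|x_j-p_j|}h\Big)_+,\qquad\theta_{h,p}=\frac{\min\{h,b\}}{h^2}\,(p-z)\,\mathbf 1\{\|p-z\|\le2\sqrt d\,h\}.$$
With $\bar x=\Pi_{B(0,D)}(x)$, define
$$g_z(x)=\sum_{h,p}\theta_{h,p}\phi_{h,p}(x),\qquad g_\infty(x)=\frac bD\,\frac{x-\bar x}{\max\{D,\|x-\bar x\|\}},$$
$$U(x)=\Big(\psi(t)\frac{u-v}{\max\{1,\|u-v\|\}},\ \min\{1,\|x-z\|\}f(t)\Big),\qquad G=g_z+g_\infty+U.$$

Note that $\|\theta_{h,p}\|\le2\sqrt d\min\{1,b/h\}$. Let $\xi=(Y_{h,p})$ be a family of independent random vectors, where $Y_{h,p}$ has independent coordinates in $\{\pm4\sqrt d\,h\}$ and mean $\theta_{h,p}$. The random operator is
$$F(x,\xi)=\sum_{h,p}Y_{h,p}\phi_{h,p}(x)+g_\infty(x)+U(x).\tag{5.3}$$

**Lemma 5.1.** *In Example 5.1, the following hold.*

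*(i) The operator $F(\cdot,\xi)$ has mean $G$, is $CJ$-Lipschitz, and is bounded by $CD$.*

*(ii) The point $z$ is a Minty solution.*

*(iii) If $\|u-v\|\ge48d^{3/2}b$, then $\|G(x)\|\ge1/(2\sqrt d)$.*

*Proof.* (i) The terms of scale $h$ interpolate values of norm $4dh$ on a grid of mesh $h$. Their sum is $C$-Lipschitz and bounded by $4dh$. The maps $g_\infty$ and $U$ are $C$-Lipschitz and bounded by $1$.

(ii) Put $\rho=\|x-z\|$. If $\phi_{h,p}(x)\ne0$, then $\|p-x\|\le\sqrt d\,h$. Multilinear interpolation reproduces affine maps. So, if $\rho\le\sqrt d\,h$, scale $h$ contributes exactly $\min\{h,b\}\rho^2/h^2$ to $\langle g_z(x),x-z\rangle$. If $\rho>\sqrt d\,h$, its contribution is nonnegative, since $\langle p-z,x-z\rangle\ge\rho^2-\sqrt d\,h\rho$ for each such $p$. Moreover, $\langle x-\bar x,x-z\rangle\ge\|x-\bar x\|^2$, so $g_\infty$ also contributes a nonnegative amount.

For $\rho<1$, scale $1$ contributes $\rho^2$. For $1\le\rho<3D$, the scale with $h\le\rho<2h$ contributes at least $\min\{\rho,b\}$. For $\rho\ge3D$, we have $\|x-\bar x\|\ge D$, and $g_\infty$ contributes at least $b$. In all cases,
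$$\langle g_z(x)+g_\infty(x),x-z\rangle\ge\min\{1,\rho\}\min\{\rho,b\}\ge-\langle U(x),x-z\rangle,$$
where the last inequality follows from (5.2) and $\psi\ge0$.

(iii) The supports of the coefficients give
$$\|g_z(x)\|\le\sum_{h\in\mathcal H}\frac{2\sqrt d\,b}h\,\mathbf 1\{\rho\le3\sqrt d\,h\}\le\frac{12db}\rho.\tag{5.4}$$
Thus $\|g_z(x)\|$ and $\|g_\infty(x)\|$ are both at most $1/(4\sqrt d)$. Since $\psi+\|f\|_1=1$, the Cauchy–Schwarz inequality gives $\|U(x)\|^2=\psi(t)^2+\|f(t)\|^2\ge1/d$. □

**Theorem 5.1.** *Let $\varepsilon$ be small enough, depending on $d$. Suppose that an algorithm makes at most $N$ oracle calls and attains $\mathbb E[\mathfrak R(\hat x)^2]\le\varepsilon^2$ on every problem in $\mathcal A(1)$. Then*
$$N\ge\varepsilon^{-\beta_d}/\log^C(1/\varepsilon).$$
*This remains true for the subclass in which $X=\mathbb R^d$, every $F(\cdot,\xi)$ is $1$-Lipschitz, and $\|F(0,\xi)\|\le1$.*

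*Proof.* For $d\le6$, take $F(x,\xi)=x-\xi e_1$, where $\xi\in\{\pm1\}$ has mean $4\varepsilon$ or $-4\varepsilon$. The sign of $\hat x_1$ identifies the mean with probability at least $15/16$. The two laws of $\xi$ have Kullback–Leibler divergence at most $C\varepsilon^2$, so Pinsker's inequality gives $N\ge\varepsilon^{-2}/C$.

For $d\ge7$, use Example 5.1 with $m=3$ if $d=7$ and $m=4$ if $d\ge8$. Let $D$ be large and $b=\lfloor D^{m/(d-3)}\rfloor$. Then $b/D\to0$ as $D\to\infty$, and
$$b^{k-1}\asymp D^mb^{2-m}\asymp D^{m(d-m-1)/(d-3)}=D^{\beta_d}.$$
Consider any algorithm with $N\le D^{\beta_d}/(C_1J^2)$ calls, where $C_1=C_1(d)$ is large. We claim that, for some $\varphi$ and $v$,
$$\mathbb P\big(\|G(\hat x)\|\ge1/(2\sqrt d)\big)\ge\tfrac12.\tag{5.5}$$

Let the transcript record the algorithm's random choices and, for a call $(x,j)$, all the vectors $Y_{h,p}$ of sample $j$ with $\phi_{h,p}(x)\ne0$. There are at most $2^d$ of them per scale. We use two auxiliary laws for this transcript. Under $\mathbb P_v$, the term $U$ in (5.3) is replaced by $(0,f(t))$. Under $\mathbb P_*$, in addition, every $Y_{h,p}$ has mean zero. The law $\mathbb P_*$ does not depend on $v$.

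Let $E_v$ be the event that some call is made at a point with $\psi(t)>0$ or $\|x-z\|<1$, or that the output satisfies $\|\hat u-v\|<48d^{3/2}b$. At all other query points, $U=(0,f(t))$. The true run and the run under $\mathbb P_v$ can thus be coupled to agree until the first such call. Hence $\mathbb P(E_v)=\mathbb P_v(E_v)$.

Under $\mathbb P_*$, a call can be simulated with $2^k$ queries to $\varphi$, and a call with $\psi(t)>0$ exposes a zero. By the consequence of Lemma 2.4, we can fix $\varphi$ so that such a call occurs with probability at most $1/16$.

Now draw $v$ uniformly from the ball of radius $D$ in $\mathbb R^m$, and write $\mathbb E_v$ for the average over $v$. Any fixed point is within $r$ of $z$ with probability at most $(r/D)^m$. Therefore
$$\mathbb E_v\,\mathbb P_*(E_v)\le\tfrac1{16}+ND^{-m}+C(b/D)^m\le\tfrac14.\tag{5.6}$$

The divergence of a fair sign from a sign with mean $\mu\in[-\frac12,\frac12]$ is $-\frac12\log(1-\mu^2)\le\mu^2$. A newly revealed $Y_{h,p}$ is independent of the past under both laws. It thus contributes at most
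$$\frac{\|\theta_{h,p}\|^2}{16dh^2}\le\frac{\min\{h,b\}^2}{4h^4}\,\mathbf 1\{\|p-z\|\le2\sqrt d\,h\}$$
to the divergence, while a vector revealed earlier contributes nothing. In the chain rule for $\mathrm{KL}(\mathbb P_*\|\mathbb P_v)$, the queries are distributed according to $\mathbb P_*$, independently of $v$. Since $2\le m\le4$,
$$\mathbb E_v\,\mathrm{KL}(\mathbb P_*\|\mathbb P_v)\le\frac{CN}{D^m}\sum_{h\in\mathcal H}\min\{h,b\}^2h^{m-4}\le\frac{CNJb^{m-2}}{D^m}\le\frac18.\tag{5.7}$$
By (5.6), (5.7), and the inequalities of Pinsker and Jensen, $\mathbb E_v\mathbb P_v(E_v)\le\frac12$. Some $v$ therefore has $\mathbb P(E_v)\le\frac12$, and Lemma 5.1(iii) yields (5.5).

Finally, put $\tilde F(x,\xi)=F(Dx,\xi)/(C_2JD)$ with $C_2=C_2(d)$ large. By Lemma 5.1, this problem lies in the stated subclass, with Minty solution $z/D$. Calls to $F$ and $\tilde F$ are interchangeable. By (5.5), every algorithm with at most $D^{\beta_d}/(C_1J^2)$ calls has
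$$\mathbb E[\mathfrak R(\hat x)^2]\ge\frac1{8dC_2^2J^2D^2}$$
on one of these problems. For $D=1/(\varepsilon\log^2(1/\varepsilon))$ and small $\varepsilon$, the right side exceeds $\varepsilon^2$. □

**Theorem 5.2.** *Let $d\ge5$, and let $\varepsilon$ be small enough, depending on $d$. Suppose that a one-point algorithm makes at most $N$ calls and attains $\mathbb E[\mathfrak R(\hat x)^2]\le\varepsilon^2$ on every problem in $\mathcal B(1)$. Then*
$$N\ge\varepsilon^{-4+4/(d-1)}/\log^C(1/\varepsilon).$$

*Proof.* Put $\beta=4-4/(d-1)$. Use the operator $G$ of Example 5.1 with $m=2$ and $b=\lfloor D^{2/(d-1)}\rfloor$, so that $D^2b^{k-1}\asymp D^4/b^2\asymp D^\beta$. Replace (5.3) by
$$F(x,\xi)=g_z(x)+g_\infty(x)+D^2\chi U(x)+D\zeta,$$
where $\chi$ is a Bernoulli variable with mean $D^{-2}$ and $\zeta$ is an independent standard Gaussian vector. The mean is $G$, and the variance is at most $(d+1)D^2$.

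Let $N\le D^\beta/(C_1J^2)$. The transcript now records the algorithm's random choices, the responses, and the values of $\chi$. Define $\mathbb P_v$ by replacing $U$ with $(0,f(t))$, and $\mathbb P_*$ by also removing $g_z$. Define $E_v$ as before, but count only calls with $\chi=1$. Again $\mathbb P(E_v)=\mathbb P_v(E_v)$.

Under $\mathbb P_*$, only calls with $\chi=1$ require queries to $\varphi$. Their number has mean at most $N/D^2$, so it exceeds $16N/D^2$ with probability at most $1/16$. Stopping the simulation at that number and applying Lemma 2.4, we find $\varphi$ with
$$\mathbb E_v\,\mathbb P_*(E_v)\le\tfrac18+ND^{-4}+C(b/D)^2\le\tfrac14.$$
A call at $x$ contributes $\|g_z(x)\|^2/(2D^2)$ to the divergence. The first inequality in (5.4) and Minkowski's inequality give $\mathbb E_v\|g_z(x)\|^2\le CJ^2b^2/D^2$ for every $x$. Hence
$$\mathbb E_v\,\mathrm{KL}(\mathbb P_*\|\mathbb P_v)\le CNJ^2b^2/D^4\le\tfrac18.$$
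Thus (5.5) holds. The rescaling used in Theorem 5.1 gives a problem in $\mathcal B(1)$, and the same choice of $D$ completes the proof. □

## 6. Conclusion

For square integrable, mean-square Lipschitz SVIs with a Minty solution, the optimal oracle exponent is $2$ when $d\le6$ and $4-8/(d-3)$ when $d\ge11$. A parameter-free algorithm attains these exponents almost surely, with a convergent sequence of iterates, even if the Minty solution is only local. We have not determined the exponent for $d=7,8,9,10$, where it lies between $\beta_d$ and $\alpha_d$. Our bounds count oracle calls in a fixed dimension. Their constants grow rapidly with $d$, and we make no claim about practical performance.
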